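\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{On the Asymptotic Optimality of Work-Conserving Disciplines:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Li states that, in a stable parallel-machine system with independent input and suitable moment bounds, every work-conserving discipline is almost surely asymptotically optimal for total completion time. We give a short proof for independent input with bounded second moments and mean interarrival times bounded away from zero. If stability means load below one, we prove the whole statement. If it means that the workload has a limit distribution, we prove the whole non-preemptive statement. In that reading the preemptive statement is false: we give a counterexample, and prove the statement for all inputs with no subsequence that is asymptotically deterministic at load one.
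\end{abstract}

\section{Introduction}

In total completion time minimization, jobs $1,\dots,n$ arrive at times $r_1\le\dots\le r_n$ with workloads $p_1,\dots,p_n$. They are to be scheduled on $m$ machines so that the sum $\sum_k C_k$ of their completion times is small. Li \cite[Theorem 1]{Li} states that for large random instances of a stable system the choice of discipline hardly matters: any discipline that avoids unnecessary idling is within a factor $1+o(1)$ of the offline optimum.

The argument in \cite{Li} passes through the optimal flow time. It bounds the competitive ratio of work-conserving disciplines in terms of $p_{\max}/p_{\min}$, controls $p_{\max}$ by an extreme value estimate, and enlarges small jobs to control $p_{\min}$. It then bounds the optimal flow time by routing jobs to $m$ separate queues, cyclically for identical machines and randomly for different speeds, and estimating the waiting times in each queue.

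We avoid all of these steps by counting jobs directly. When the load is below one, the idea is as follows.
\begin{quote}
\emph{By the strong law of large numbers, a period in which all machines are busy contains only $o(n)$ arrivals. So only $o(n)$ jobs are ever present, and the total flow time is negligible beside the sum of the arrival times.}
\end{quote}

\paragraph{Related Work.}
Chou et al.\ \cite{Chou} and Jaillet and Wagner \cite{JW} prove asymptotic optimality of particular online rules. The closest predecessor of Li's theorem is the work of Chen and Shen \cite{CS}, which, as described in \cite{Li}, treats i.i.d.\ input with bounded workloads.

Our ingredients are classical. Looking back to the last time a machine was idle is a standard device; see Leonardi and Raz \cite{LR}, Grosof, Scully and Harchol-Balter \cite[Lemma 5.2]{GSH}, and \cite[Theorem 8]{Li}. Using $\sum_k r_k$ as the lower bound on the optimum follows \cite[Observation 16]{Li}. Lemma~\ref{lem:drift} applies Lindley's random walk argument for instability \cite{Lindley} to a subsequential limit of the input. No result of these papers is assumed below.

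\subsection{Main contributions}

\paragraph{A short proof of asymptotic optimality.}
Choose the unit of work so that the machine speeds sum to one. With $r_0=0$, write
\[
\Delta r_k=r_k-r_{k-1},\qquad X_k=p_k-\Delta r_{k+1},
\]
and let $\pi^*$ be an optimal offline schedule of the first $n$ jobs.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:input} and~\ref{as:stable}, with probability one,
\begin{equation}\label{eq:opt}
\lim_{n\to\infty}\frac{\sum_{k\le n}C_k^{\pi}}{\sum_{k\le n}C_k^{\pi^*}}=1
\end{equation}
for all work-conserving disciplines $\pi$ for $Pm|r_j|\sum C_j$ and $Qm|r_j|\sum C_j$. The same holds for $Pm|r_j,pmtn|\sum C_j$ and $Qm|r_j,pmtn|\sum C_j$, provided that
\begin{equation}\label{eq:nd}
\liminf_{k\to\infty}\E|X_k|>0 .
\end{equation}
Condition \eqref{eq:nd} is automatic under Assumption~\ref{as:stable}(a).
\end{theorem}

\begin{assumption}\label{as:input}
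The variables $p_k,\Delta r_k$ $(k\ge1)$ are mutually independent with uniformly bounded second moments, and $\mu:=\inf_k\E\Delta r_k>0$.
\end{assumption}

\begin{assumption}\label{as:stable}
The system is stable in at least one of two senses.
\begin{itemize}
\item[(a)] The load is below one: $\limsup_k \E p_k/\E\Delta r_{k+1}<1$.
\item[(b)] Under some online discipline, the unfinished work $V_k$ of jobs $1,\dots,k-1$ at time $r_k$ converges in distribution to a finite random variable $V$.
\end{itemize}
\end{assumption}

Assumption~\ref{as:input} is weaker than its counterpart in \cite{Li}, which asks for $(2+\epsilon)$-th moments of the workloads and equal mean interarrival times. We read moment bounds as uniform in $k$, as the proofs in \cite{Li} do.

\paragraph{A correction in the preemptive case.}
Condition \eqref{eq:nd} does not appear in \cite{Li}. It is the one restriction we add, and it cannot be deleted.

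\begin{proposition}\label{prop:counter}
There are a deterministic single-machine input with $\Delta r_k=1$, $1\le p_k\le 3/2$ and $V_k=1/2$ for all $k\ge2$, and an online preemptive work-conserving discipline, for which the ratio in \eqref{eq:opt} is at least $2-o(1)$.
\end{proposition}

Section~\ref{sec:model} fixes the model, and Sections~\ref{sec:work} and~\ref{sec:opt} contain the entire proof of Theorem~\ref{thm:main}. Section~\ref{sec:general} gives extensions. Proposition~\ref{prop:counter} is proved in Appendix~\ref{app:counter}.

\section{Model and Definitions}\label{sec:model}

There are $m$ machines with fixed speeds $s_1,\dots,s_m>0$ and $\sum_i s_i=1$. Identical machines are the case $s_i=1/m$. Consider a schedule of the jobs $[n]=\{1,\dots,n\}$. Job $k$ is \emph{alive} at time $t$ if $r_k\le t<C_k$. Let $N(t)$ be the number of alive jobs and $W(t)$ their total remaining work, and put $p_{\max}=\max_{k\le n}p_k$. An \emph{interval} of jobs is a possibly empty set of consecutive indices.

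\begin{definition}
A discipline is \emph{work-conserving} if $\min\{m,N(t)\}$ machines are busy at every time $t$.
\end{definition}

Nothing is assumed about which jobs or machines the discipline selects, or about how its schedules for different $n$ are related.

\subsection{Remark on the assumptions}

Sense (a) is the usual traffic condition. Sense (b) formalizes the usage of \cite{Li}. There a single server is called stable if its first-come-first-served waiting times, which are the $V_k$, have a finite limit (Proposition 18). The last appendix describes this as the existence of a stationary distribution, and several machines are handled through their remaining workload (Proposition 19).

Apart from convergence, we use only that
\begin{equation}\label{eq:lindley}
V_k\ge0,\qquad V_{k+1}\ge V_k+X_k,\qquad V_k\text{ is independent of }X_k .
\end{equation}
These hold because work is done at rate at most one, and an online schedule before time $r_k$ does not depend on $p_k$ or $\Delta r_{k+1}$. One may therefore also measure $V_k$ on a single machine of speed one.

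By independence and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E|X_k|\ \ge\ \E|p_k-\E\Delta r_{k+1}|,\qquad
\E|X_k|\ \ge\ \E|\Delta r_{k+1}-\E p_k| .
\end{equation}
Thus \eqref{eq:nd} fails only if, along a subsequence, $p_k$ and $\Delta r_{k+1}$ are both within $o(1)$ in $L^1$ of the same deterministic number. In particular it holds if either the workloads or the interarrival times have a common non-constant distribution, as with Poisson arrivals.

\section{A bound on the remaining workload}\label{sec:work}

\begin{lemma}\label{lem:work}
For every work-conserving schedule and every time $t$, there is an interval $I\subseteq[n]$ that contains all but at most $m$ of the jobs alive at $t$ and satisfies
\[
W(t)\le m\,p_{\max}+\sum_{k\in I}X_k .
\]
\end{lemma}

\begin{proof}
If $N(t)<m$, take $I=\emptyset$. Otherwise let $t_0$ be the earliest time such that $N\ge m$ throughout $[t_0,t]$. Then $N$ jumps up at $t_0$, so the jobs arriving in $[t_0,t]$ are $i,\dots,j$ for some $i\le j$ with $r_i=t_0$. At most $m-1$ earlier jobs are alive at $t_0$, and work is done at rate one on $[t_0,t]\supseteq[r_i,r_j]$. Hence
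\[
W(t)\le(m-1)p_{\max}+\sum_{k=i}^{j}p_k-(r_j-r_i)\le m\,p_{\max}+\sum_{k=i}^{j-1}X_k .
\]
Take $I=\{i,\dots,j-1\}$.
\end{proof}

\section{Optimality in completion time minimization}\label{sec:opt}

We use the strong law of large numbers in the following form.

\begin{fact}\label{fact:slln}
If $Y_1,Y_2,\dots$ are independent with uniformly bounded variances, then almost surely $\sum_{k\in I}Y_k=\sum_{k\in I}\E Y_k+o(n)$, uniformly over intervals $I\subseteq[n]$.
\end{fact}

Indeed, Kolmogorov's strong law \cite{CT} says that $T_n=\sum_{k\le n}(Y_k-\E Y_k)$ is almost surely $o(n)$. Then $\max_{k\le n}|T_k|=o(n)$ too, and the error for any $I$ is at most twice this maximum.

\subsection{A consequence of stability}

The next lemma is needed only for sense (b) of stability.

\begin{lemma}\label{lem:drift}
Under Assumptions~\ref{as:input} and~\ref{as:stable}(b), we have $(\E X_k)^+\to0$. Moreover, for every $\eta>0$ there is $M$ such that $\E|X_k|\le\eta+M|\E X_k|$ for all $k\ge M$.
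\end{lemma}

\begin{proof}
If either claim fails, there is a subsequence along which $\E X_k$ has a nonnegative limit and $\E|X_k|$ is bounded away from zero. (For the second claim, pick a violating index for each integer $M$; along these indices $\E X_k\to0$.) Bounded second moments give tightness and uniform integrability. So, along a further subsequence, $X_k$ converges in distribution to some $X$ with $\E X\ge0$, $\E|X|>0$ and $\E X^2<\infty$.

Let $S_L$ be a sum of $L$ independent copies of $X$, independent of $V$. Passing to the limit in \eqref{eq:lindley} gives $\E f(V)\ge\E f(V+S_1)$ for every bounded continuous nondecreasing $f$. That is, $V$ stochastically dominates $V+S_1$. By induction it dominates $V+S_L$, and hence $S_L$. Therefore, for every $K$,
\[
\Prob(V>K)\ \ge\ \liminf_{L\to\infty}\Prob(S_L>K)\ \ge\ \tfrac12 .
\]
The last step is the central limit theorem, or is trivial if $X$ is a positive constant. This contradicts the finiteness of $V$.
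\end{proof}

\subsection{Putting things together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z_k$ be the indicator of $p_k<\mu/2$. Fix a sample path on which Fact~\ref{fact:slln} holds for $(p_k)$, $(\Delta r_k)$ and $(Z_k)$. All estimates below are uniform over times and work-conserving schedules.

Every such schedule ends by time $H=r_n+\sum_{k\le n}p_k/\min_i s_i=O(n)$, so
\[
\sum_{k\le n}(C_k^\pi-r_k)=\int_0^H N(t)\,dt\le O(n)\cdot\max_t N(t).
\]
On the other hand, $\sum_{k\le n}C_k^{\pi^*}\ge\sum_{k\le n}r_k\ge\mu n^2/2-o(n^2)$. It therefore suffices to show that $N(t)=o(n)$.

Take $I$ from Lemma~\ref{lem:work}, so that $N(t)\le m+|I|$. Fact~\ref{fact:slln} for singletons gives $p_{\max}=o(n)$, and hence
\begin{equation}\label{eq:key}
0\le W(t)\le\sum_{k\in I}\E X_k+o(n).
\end{equation}

\emph{Sense (a).} Here $\E X_k\le-\delta$ for some $\delta>0$ and all large $k$. So \eqref{eq:key} forces $|I|=o(n)$, which proves the theorem for all four problems.

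\emph{Sense (b).} Since $(\E X_k)^+\to0$, inequality \eqref{eq:key} gives $W(t)+\sum_{k\in I}|\E X_k|=o(n)$. By the second part of Lemma~\ref{lem:drift}, $\sum_{k\in I}\E|X_k|\le\eta n+o(n)$ for every $\eta>0$. Thus
\begin{equation}\label{eq:small}
W(t)=o(n)\qquad\text{and}\qquad\sum_{k\in I}\E|X_k|=o(n).
\end{equation}
If \eqref{eq:nd} holds, this again forces $|I|=o(n)$.

If instead the schedule is non-preemptive, at most $m$ alive jobs have been started. Every other alive job contributes at least $\mu/2$ to $W(t)$ or has $Z_k=1$. Hence
\begin{equation}\label{eq:count}
N(t)\le 2m+\frac{2}{\mu}W(t)+\sum_{k\in I}Z_k .
\end{equation}
By \eqref{eq:jensen}, $\E Z_k\le(2/\mu)\E|X_k|$. So Fact~\ref{fact:slln} and \eqref{eq:small} show that the right side is $o(n)$.
\end{proof}

\section{Further Generalizations}\label{sec:general}

Assumption~\ref{as:input} remains in force throughout this section.

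\paragraph{Preemption with a quantum.}
Under Assumption~\ref{as:stable}, condition \eqref{eq:nd} is unnecessary for disciplines that never interrupt a job with less than a fixed amount $q>0$ of work left. Indeed, \eqref{eq:count} then holds with $\max\{2/\mu,1/q\}$ in place of $2/\mu$. This covers every work-conserving preemptive discipline in a slotted model where each job needs a whole number of slots.

\paragraph{Weighted completion time.}
Theorem~\ref{thm:main} extends to weights $w_k\ge1$ such that, almost surely, $\sum_{k\le n}w_k^\beta=O(n)$ for some $\beta>1$. For every $A>0$,
\[
\sum_{k\le n}w_k(C_k^\pi-r_k)\le A\sum_{k\le n}(C_k^\pi-r_k)+HA^{1-\beta}\sum_{k\le n}w_k^\beta
=A\cdot o(n^2)+A^{1-\beta}\,O(n^2).
\]
So the left side is $o(n^2)$, while the optimum is still at least $\sum_k r_k$.

\paragraph{Precedence constraints.}
Under Assumption~\ref{as:stable} and \eqref{eq:nd}, the proof uses only two properties of a schedule. All machines are busy whenever $N(t)$ is at least a fixed constant, and some machine is busy from $r_n$ until the end. It therefore also covers jobs made of tasks with internal precedence constraints, and a bounded number of acyclic precedence constraints between jobs.

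\paragraph{Load at most one.}
Suppose that in place of stability we know only $\limsup_k\E X_k\le0$. Then \eqref{eq:key} still gives $W(t)=o(n)$. In a non-preemptive schedule,
\[
N(t)\le m+W(t)/\delta+|\{k\le n:p_k<\delta\}|\qquad\text{for every }\delta>0 .
\]
Applying the strong law for rational $\delta$, we obtain \eqref{eq:opt} almost surely for non-preemptive work-conserving disciplines whenever $\sup_k\Prob(p_k<\delta)\to0$ as $\delta\to0$. With preemption, load at most one is not enough (Appendix~\ref{app:counter}).

\paragraph{Stability as tightness.}
One might ask only that $(V_k)$ be bounded in probability. This suffices if the randomness of the input does not die out.

\begin{proposition}\label{prop:tight}
Suppose that Assumption~\ref{as:input} holds, that $(V_k)$ is tight under some discipline, and that $\liminf_k\E|X_k-\E X_k|>0$. Then, almost surely, \eqref{eq:opt} holds for all work-conserving disciplines in all four problems. Without the last hypothesis it can fail even for $1|r_j|\sum C_j$.
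\end{proposition}

The proof is in Appendix~\ref{app:tight}.

\section{Conclusion}

Under Assumption~\ref{as:input} and load below one, asymptotic optimality of work-conserving disciplines follows from one workload inequality and the strong law. If we know only that the workload has a limit distribution, one more lemma gives the non-preemptive result, and the preemptive result under \eqref{eq:nd}. That condition cannot be removed, although we do not claim that every input violating it is a counterexample.

\appendix

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
Let $r_k=k$, $p_1=3/2$, and $p_k=1$ for $k\ge2$. First-come-first-served gives $V_k=1/2$ for $k\ge2$ and $C_k=k+3/2$. So the optimum is at most $n(n+4)/2$.

Call the last $3^{-k}$ units of job $k$ its tail, and the rest its head. Serve heads in order of arrival, and serve tails only when no head is available. This discipline is online and work-conserving. By induction, head $k$ ends at time
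\[
1+\sum_{i\le k}(p_i-3^{-i})=k+1+\tfrac12\,3^{-k},
\]
which is after job $k+1$ arrives. So no tail is served before time $n+1$, and the total completion time exceeds $n(n+1)$. The ratio is at least $2(n+1)/(n+4)$.
\end{proof}

\paragraph{Remark.}
The step of \cite{Li} that fails here is the inequality $N(t)\le W(t)/p_{\min}$ in the proof of its Theorem 8, which overlooks partly processed jobs. Assumption 6 of \cite{Li} offers load at most $1+o(n^{-1/2})$ as a substitute for stability. To satisfy it too, let $p_1$ be $1/2$ or $3/2$ with equal probability. All means then equal one, and \eqref{eq:opt} fails with probability at least $1/2$.

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

\begin{proof}
We use the Marcinkiewicz--Zygmund inequality \cite[Section 10.3]{CT}. It gives an absolute constant $\kappa>0$ such that independent centered integrable variables $\xi_1,\dots,\xi_L$ satisfy
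\[
\E\Big|\sum_k\xi_k\Big|\ \ge\ \kappa\,\E\Big(\sum_k\xi_k^2\Big)^{1/2}\ \ge\ \frac{\kappa}{\sqrt L}\sum_k\E|\xi_k| ,
\]
where the second step is Cauchy--Schwarz.

Let $Y=X_i+\dots+X_{i+L-1}$. By the hypothesis on $\E|X_k-\E X_k|$, there are $a>0$ and $i_0$ such that
\[
\E(Y-\E Y)^+=\tfrac12\E|Y-\E Y|\ge2a\sqrt L\qquad\text{for all }i\ge i_0,\ L\ge1 .
\]
Put $v=\sup_k\operatorname{Var}X_k$. Since $Y\le V_{i+L}$, tightness gives a constant $K$ with $\Prob(Y>K)\le a^2/v$ for all $i$ and $L$. Splitting according to whether $Y\le K$, and using Cauchy--Schwarz,
\[
2a\sqrt L\le(K-\E Y)^++\sqrt{vL\,\Prob(Y>K)}\le(K-\E Y)^++a\sqrt L .
\]
Thus $\E Y\le K-a\sqrt L$. Fix $L$ so that this is at most $-1$. Cutting any interval $I$ into blocks of length $L$ gives $\sum_{k\in I}\E X_k\le O(1)-|I|/L$. Inequality \eqref{eq:key}, which used only Assumption~\ref{as:input}, now forces $|I|=o(n)$, and \eqref{eq:opt} follows as before.

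For the last claim, take one machine and $r_k=k$, with $p_k=2$ for odd $k$ and $p_k=2^{-k}$ for even $k$. The remaining work never exceeds $3$, so first-come-first-served has total completion time $n^2/2+O(n)$. Non-preemptive longest-job-first runs the odd jobs back to back and completes no even job before time $n$. Its total completion time is at least $3n^2/4-O(n)$.
\end{proof}

\end{document}
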